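# How Many Membership Labels Does Soft Targeting Need? Minimax Rates When the Treatment Effect Is a Spline in the Risk Score

Claude

*Autonomous unpublished manuscript*

## Abstract

When membership in a high-risk population is unobserved, group average treatment effects can be estimated by weighting $n$ analysis subjects with a risk score fitted to $m$ labeled reference subjects. Existing theory gives a variance of order $1/n+1/m$. We determine how far the second term can be reduced when the conditional treatment effect is a subgroup intercept plus a fixed-knot spline of degree $k$ in the score. We assume bounded outcomes, a known propensity score, and fixed-dimensional covariates with a continuous risk predictor. The score follows a binary regression with a known analytic, log-concave inverse link. Once $m\ge C\log n$, the minimax mean squared error is of order
$$
n^{-1}+\min\{m^{-1},\,n^{-1/(2\ell-1)}\},
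$$
where $\ell\in\{1,\dots,k\}$ is an algebraic invariant of the link and the degree. The probit and complementary log-log links have $\ell=1$, so $O(\log n)$ labels give the root-$n$ rate. The logit link has the worst possible value, $\ell=k$, and needs order $n$ labels for that rate when $k\ge2$. A minimum-distance estimator attains these rates. We also find the rate when the spline model holds within a known tolerance. An example shows that $1/n+1/m$ can be unimprovable if the model specifies only the average effect given the score and subgroup.

## 1 Introduction

In dementia prevention, the population of greatest interest is often defined by a disease state that is costly to measure, such as amyloid positivity. Treatment and outcomes may be recorded in a large cohort, while the disease state is ascertained only in a small, separate study. The number of ascertained subjects that an analysis requires is therefore a basic design question.

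Let $H$ indicate high-risk membership, $Z$ a prespecified subgroup, and $Y(1),Y(0)$ the potential outcomes. The estimand is
$$
\psi(z)=E\{Y(1)-Y(0)\mid H=1,Z=z\}. \tag{1}
$$
Zhang, Zhao, Zeng and Wang (2026) introduced risk-score-weighted (RSW) soft targeting for (1). In their Setting II, $H$ is missing from the analysis sample of size $n$. They fit a logistic membership score $W$ in a reference sample of size $m$ and freeze it. They then fit a treatment-effect surface in $(Z,W)$ and average it with weights $W$. Their Theorem 2, stated for $m\asymp n$, gives a variance $V^A/n+V^R/m$.

Freezing the score can discard information. In each of their main simulations, the conditional treatment effect is a subgroup intercept plus a polynomial in $W$. The outcomes then carry information about the score, even though no analysis subject is labeled. We ask how many labels this information can replace.

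Several earlier results bear on this question. Hausman, Abrevaya and Scott-Morton (1998) identified an index from an unknown affine transformation of its link. Castelli and Cover (1995) showed that labels are exponentially valuable when they only have to resolve a discrete ambiguity. Miao, Ding and Geng (2016) found that logistic missingness mechanisms are less identifiable than probit ones. Rotnitzky et al. (2000) studied the slow convergence caused by singular information.

The closest rate result is that of Heinrich and Kahn (2018), who obtained the rate $n^{-1/(4k-2)}$ for $k$-component mixing distributions. Our root mean squared error for the logit link has the same exponent, for a reason given in Section 3. We borrow their use of minimum distance and of limits of normalized differences. Their theorem does not cover the regression model here, in which the exponent depends on the link.

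This paper (i) finds the minimax rate for (1) in the spline model, for $m\ge C\log n$, under the link and design conditions of Section 2.1; (ii) classifies the links and degrees for which $O(\log n)$ labels give the root-$n$ rate, and shows that all others in the class need order $n$; and (iii) quantifies what is lost when the effect model is relaxed. The main new step is an exact calculation of how closely a polynomial in the score can imitate a polynomial in a score with a shifted intercept.

## 2 Methods

We observe $n$ independent copies of $(X,A,Y)$ from the analysis population, where $A$ is a binary treatment. Independently, we observe $m$ independent copies of $(X,H)$ from the reference population. Expectations in the two populations are $E_A$ and $E_R$. Their covariate laws are unknown and may differ.

Write $X=(V,S)$. Here $V\in\mathbb R^d$ with $d\ge1$, and $S$ takes values in a finite set $\mathcal S$ and determines $Z\in\{1,\dots,G\}$. The membership score is
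$$
W=\Pr(H=1\mid X)=W_\alpha(X)=F\{\alpha^\top r(X)\},\qquad r(X)=(1,V^\top,r_0(S)^\top)^\top .
$$
The vectors $(1,r_0(s)^\top)$ span their ambient space, and $\alpha_V$ denotes the coefficient of $V$.

Fix a degree $k\ge1$ and knots $0<\xi_1<\dots<\xi_L<1$, allowing $L=0$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\mathcal P_k^\circ$ be those without constant term. Let $\mathcal G$ be the span of $\mathcal P_k^\circ$ and the functions $\zeta_l(w)=(w-\xi_l)_+^k$, with the supremum norm $\|\cdot\|$ on $[0,1]$. Put
$$
f_\theta(X)=a_Z+g\{W_\alpha(X)\},\qquad
\theta=(\alpha,g,a)\in\Theta=\mathcal A\times\{g\in\mathcal G:\|g\|\le1\}\times[-1,1]^G .
$$
This is the additive polynomial or spline specification of Zhang et al.

### 2.1 Identification and assumptions

Fix a constant $M$. The causal assumptions are those of Zhang et al.

**(A1) Consistency:** $Y=Y(A)$.

**(A2) Unconfoundedness:** each potential outcome is independent of $A$ given $X$.

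**(A3) Positivity:** $\pi(X)=\Pr(A=1\mid X)\in[1/M,1-1/M]$.

**(A4) Sufficiency and transportability:** $E\{Y(1)-Y(0)\mid H,W,Z\}$ does not depend on $H$, and both populations have the same score.

Let $\gamma(X)=E\{Y(1)-Y(0)\mid X\}$ and $I_z=\mathbb I(Z=z)$. Their risk-weighted representation and iterated expectation give
$$
\psi(z)=\Psi(\alpha,\gamma):=\frac{E_A(I_zW_\alpha\gamma)}{E_A(I_zW_\alpha)} . \tag{2}
$$

We add three conditions.

**(C1) Link.** $F$ is a known real-analytic distribution function on $\mathbb R$. Its derivative is positive and bounded, and $\log F$ is concave.

**(C2) Design.** There is a known compact box $B\subset\mathbb R^d$ with nonempty interior such that, in both populations, $X$ has density between $1/M$ and $M$ on $\mathcal X_0=B\times\mathcal S$. In both populations, $E|V|^2\le M$. The known set $\mathcal A$ is compact, has nonempty interior, and contains the true coefficient. For every $\alpha\in\mathcal A$, we have $\alpha_V\ne0$, and every knot is interior to each interval $W_\alpha(B\times\{s\})$.

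**(C3) Effect model.** $|Y|\le4$, and $E_A|\gamma-f_\theta|\le\rho$ for some $\theta\in\Theta$ whose first component is the true $\alpha$.

The numerical bounds set the outcome scale. The tolerance $\rho\in[0,8]$ is known. The model is exact at $\rho=0$, and the approximation requirement is vacuous at $\rho=8$. We take $M$ large enough that (C2) admits the uniform law on $\mathcal X_0$, and also the law with $V\sim N(0,I_d)$ and an independent uniform $S$.

Let $\mathcal M(\rho)$ be the resulting model, with a fixed known $\pi$. For a model $\mathcal M$ and a fixed subgroup $z$, define
$$
\mathcal R(\mathcal M)=\inf_{\widetilde\psi}\sup_{\mathcal M}E\{\widetilde\psi-\psi(z)\}^2 .
$$
Positive constants $c,C$ may depend on the fixed ingredients above, but not on $n$, $m$ or $\rho$.

### 2.2 Three-step estimation

First, form the signal
$$
\Gamma=\frac{AY}{\pi(X)}-\frac{(1-A)Y}{1-\pi(X)},
$$
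which is bounded and satisfies $E(\Gamma\mid X)=\gamma(X)$.

Second, fit the score to both samples. Let $\mathcal J$ consist of the sets $B'\times\{s\}$, where $B'$ is a sub-box of $B$. Writing $\mathbb P_n$ and $\mathbb P_m$ for the two sample averages, put
$$
d_A(\theta)=\sup_{J\in\mathcal J}\big|\mathbb P_n\{(\Gamma-f_\theta)\mathbb I_J\}\big|,\qquad
d_R(\alpha)=\sup_{J\in\mathcal J}\big|\mathbb P_m\{(H-W_\alpha)\mathbb I_J\}\big| .
$$
Indicator instruments of this kind were used by Domínguez and Lobato (2004). With $\varepsilon=n^{-1/2}+\rho$, choose a measurable minimizer
$$
\widehat\theta\in\arg\min_{\theta\in\Theta}\big\{\varepsilon^{-1}d_A(\theta)+m^{1/2}d_R(\alpha)\big\}.
$$

Third, aggregate:
$$
\widehat\psi(z)=\frac{\mathbb P_n(I_zW_{\widehat\alpha}\Gamma)}{\mathbb P_n(I_zW_{\widehat\alpha})},\qquad 0/0:=0 .
$$

### 2.3 Sample-split estimator

If $\pi$ is unknown, use a separate training sample to fit $\widehat\pi\in[1/M,1-1/M]$ and estimates $\widehat\mu_0,\widehat\mu_1\in[-4,4]$ of the outcome regressions $\mu_0,\mu_1$. Replace $\Gamma$ by the doubly robust signal (Chernozhukov et al., 2018). The upper bounds below then hold conditionally on the training sample whenever
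$$
\|\widehat\pi-\pi\|_2\,\big(\|\widehat\mu_0-\mu_0\|_2+\|\widehat\mu_1-\mu_1\|_2\big)\le Mn^{-1/2}. \tag{3}
$$
Under the product-rate condition (B2) of Zhang et al., the probability of (3) tends to one.

### 2.4 Minimax rates

Define
$$
h(w)=F'\{F^{-1}(w)\},\qquad Dg=hg' .
$$
Thus $(Dg)(W_\alpha)$ is the derivative of $g(W_\alpha)$ with respect to the score intercept. Set $\mathcal G_1=\mathcal G$ and
$$
\mathcal G_j=\{g\in\mathcal P_k^\circ:\ Dg,\dots,D^{j-1}g\in\mathcal P_k\},\qquad j\ge2 .
$$
These are nested linear spaces. The *depth* of a nonzero $g$ is the largest $j$ with $g\in\mathcal G_j$. Let $\ell$ be the largest depth in $\mathcal G$. It does not depend on the knots.

**Proposition 1 (Depth).** *Under (C1), $1\le\ell\le k$. Moreover, $\ell\ge2$ if and only if $h$ is rational and, writing $h=h_1/h_2$ in lowest terms,*
$$
k\ge\max(\deg h_1,\ 1+\deg h_2).
$$
*For the logit link, a polynomial of degree $i\in\{1,\dots,k\}$ has depth $k-i+1$, so $\ell=k$.*

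Write
$$
\operatorname{rate}_j(\rho)=\frac1n+\min\Big\{\frac1m,\ (n^{-1/2}+\rho)^{2/(2j-1)}\Big\}.
$$

**Theorem 1 (Minimax rate under Setting II).** *Under (A1)–(A4) and (C1)–(C3), for all $n,m\ge1$ and $0\le\rho\le8$,*
$$
c\operatorname{rate}_\ell(\rho)\ \le\ \mathcal R\{\mathcal M(\rho)\}\ \le\ \sup_{\mathcal M(\rho)}E\{\widehat\psi(z)-\psi(z)\}^2\ \le\ C\{\operatorname{rate}_\ell(\rho)+e^{-cm}\}.
$$
*If $F(-x)=1-F(x)$ and $\mathcal A$ contains a pair $\pm\alpha$, then also $\mathcal R\{\mathcal M(\rho)\}\ge ce^{-Cm}$. Both lower bounds hold even when the two covariate laws are known to be uniform on $\mathcal X_0$.*

The bounds match once $m\ge C\log n$. Setting $\rho=0$ gives a dichotomy.

**Corollary 1 (Labels needed for the root-$n$ rate).** *In $\mathcal M(0)$, as $n\to\infty$:*

1. *If $\ell=1$, then $m\ge C\log n$ gives minimax risk $O(1/n)$. Under the symmetry conditions of Theorem 1, order $\log n$ is also necessary.*
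2. *If $\ell\ge2$, the minimax risk is $O(1/n)$ if and only if $m/n$ is bounded away from zero.*

The estimator does not use the depth of the true surface, but it adapts to it.

**Theorem 2 (Local minimax rate).** *Let $g_0\in\mathcal G$ have depth $j$ and satisfy $0<\|g_0\|<1$. Restrict $\mathcal M(0)$ to surfaces $g$ in a sufficiently small fixed ball around $g_0$. On this submodel, the minimax risk is at least $c\operatorname{rate}_j(0)$, and the estimator of Section 2.2 has risk at most $C\{\operatorname{rate}_j(0)+e^{-cm}\}$. The constants may depend on the ball.*

### 2.5 Efficiency comparison

In Zhang et al., a correctly specified surface means that $E_A(\gamma\mid W,Z)=f_\theta$. Let $\mathcal M_{\rm surf}$ be the model in which this equality replaces the approximation requirement in (C3).

Suppose that $Z$ is the only discrete covariate. If $d=1$, as with a single biomarker or a published index that needs recalibration, then $(W,Z)$ determines $X$. Hence $\mathcal M_{\rm surf}=\mathcal M(0)$, and Theorem 1 applies under their notion of correct specification. With more covariates, the two models have different answers.

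**Theorem 3 (Surface specification alone).** *Under (A1)–(A4), (C1) and (C2), suppose that $S=Z$ and $d\ge2$. Then, for every $k\ge1$ and all $n,m\ge1$,*
$$
c\,(n^{-1}+m^{-1})\le\mathcal R(\mathcal M_{\rm surf})\le C\,(n^{-1}+m^{-1}).
$$

In this case the order of the RSW variance cannot be improved uniformly. The reason is that effect heterogeneity within levels of the score can conceal a change in the score.

## 3 Examples

### 3.1 Common links

All links in the table satisfy (C1). The last two columns refer to $\mathcal M(0)$, and $q$ is a positive integer.

| Inverse link | $h(w)$ | $\ell$ | Risk at $m=\lceil C\log n\rceil$ | Labels for risk $O(1/n)$ |
|---|---|---|---|---|
| Probit, any $k$ | $\varphi\{\Phi^{-1}(w)\}$ | $1$ | $n^{-1}$ | $O(\log n)$ |
| Complementary log-log, any $k$ | $-(1-w)\log(1-w)$ | $1$ | $n^{-1}$ | $O(\log n)$ |
| Logit, $k=1$ | $w(1-w)$ | $1$ | $n^{-1}$ | $O(\log n)$ |
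| Logit, $k\ge2$ | $w(1-w)$ | $k$ | $n^{-1/(2k-1)}$ | order $n$ |
| $\operatorname{expit}^{1/q}$, $k>q$ | $w(1-w^q)/q$ | $\lceil k/q\rceil$ | $n^{-1/(2\ell-1)}$ | order $n$ |

For the probit link, $h(w)\to0$ and $h(w)/w\to\infty$ as $w\to0$, so $h$ is not rational. The same argument at $w=1$ applies to the second row. In the last row, $D$ raises the degree of each nonconstant polynomial by exactly $q$.

### 3.2 The logit link

Let $W_t$ be the logistic score with its intercept increased by $t$. The trapezoidal rule gives
$$
W+\tfrac t2W(1-W)=W_t-\tfrac t2W_t(1-W_t)+O(t^3).
$$
Both sides are quadratic surfaces. The analysis sample cannot reliably distinguish them when $t$ is a small multiple of $n^{-1/6}$, although their high-risk effects differ by order $t$.

More generally, polynomials of degree at most $k$ in the logistic function $F$ are spanned by $1,F,F',\dots,F^{(k-1)}$. Up to a constant, they are limits of signed mixtures of $k$ merging translates of $F$. This explains the agreement with the exponent of Heinrich and Kahn.

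The simulations of Zhang et al. use two combinations of surface and basis. A linear surface with a linear basis has depth one. A cubic surface with a quartic spline basis has depth two. Under our assumptions, with fixed knots and $m=\lceil C\log n\rceil$, their local minimax risks are of order $n^{-1}$ and $n^{-1/3}$. A cubic basis for the cubic surface restores $n^{-1}$.

## 4 Discussion

In the exact spline model, labels play two roles. Logarithmically many locate the score within a fixed neighborhood. If $\ell=1$, the outcomes supply the remaining information. If $\ell\ge2$, further labels do not improve the minimax order until their number reaches $n^{1/(2\ell-1)}$. Beyond that point the usual $1/n+1/m$ rate applies.

The gain relies on functional form, including the link. Theorem 1 measures sensitivity to the effect model through $\rho$, but does not cover link misspecification or unknown $\rho$. The constants come from compactness arguments and may be large, so the rates are not finite-sample recommendations. The estimator also requires a global minimization, and we have not derived its limiting distribution.

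## References

Baker, G. A. and Graves-Morris, P. (1996). *Padé Approximants*, 2nd ed. Cambridge University Press.

Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. *Pattern Recognition Letters* 16, 105–111.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics* 87, 239–269.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870. Preprint: arXiv:1507.04313.

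Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111, 1673–1683.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, S., Zhao, Y., Zeng, D. and Wang, Y. (2026). Estimating group average treatment effects in high-risk populations with unobserved target membership. arXiv:2610.30709.

# Supplementary Material

## A Theoretical results

Throughout, $\iota=(1,0,\dots,0)^\top$ is the intercept direction. A *knot interval* is a component of $(0,1)\setminus\{\xi_1,\dots,\xi_L\}$.

### A.1 Proof of Proposition 1

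Clearly $\ell\ge1$. Let $Q\in\mathcal G_{k+1}$. The $k+2$ functions $1,Q,DQ,\dots,D^kQ$ lie in $\mathcal P_k$ and are therefore linearly dependent. Since $(D^iQ)\circ F=(Q\circ F)^{(i)}$, differentiating the relation shows that $Q\circ F$ solves a nontrivial homogeneous linear differential equation with constant coefficients. A solution bounded on $\mathbb R$ is a finite trigonometric sum, and such a sum with a limit at infinity is constant. Hence $Q=0$ and $\ell\le k$.

Next, $\ell\ge2$ means that $hQ'\in\mathcal P_k$ for some nonconstant $Q\in\mathcal P_k$. This forces $h$ to be rational and $h_2$ to divide $Q'$, which gives both degree inequalities. Conversely, if they hold, take $Q'=h_2$.

For the logit link, $D=w(1-w)\,d/dw$ raises the degree of every nonconstant polynomial by exactly one. ∎

### A.2 Order of contact between shifted polynomials

Define $(T_tg)(w)=g[F\{F^{-1}(w)+t\}]$. For polynomial $g$, this is analytic in $(t,w)$, with Taylor series $\sum_it^iD^ig/i!$. All remainders below are uniform on compact subsets of $(0,1)$.

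A *curve* is a pair of finite sums $P^t=\sum_st^sP_s$ and $Q^t=\sum_st^sQ_s$, with $P_s\in\mathcal P_k$ and $Q_s\in\mathcal P_k^\circ$. Its *order* is the index of the first nonzero Taylor coefficient of $T_tQ^t-P^t$, or infinity if there is none.

**Lemma 1.** *Suppose that $h$ is rational and $j\ge1$. If a curve has order at least $2j$, then $Q_0\in\mathcal G_{j+1}$.*

*Proof.* **Step 1: A grading that $D$ raises by one.** For a rational function $f$ and $p\in\mathbb C\cup\{\infty\}$, let $o_p(f)$ be its pole order at $p$, counting zeros negatively. Put $\nu_p=1+o_p(h)$ at finite poles of $h$, and $\nu_p=0$ at other finite points. Put $\nu_\infty=\max\{o_\infty(h)-1,0\}$. Let $k_\infty=k$, and let $k_p=0$ for finite $p$. For $i\ge0$, define
$$
\mathcal V_i=\{f\text{ real rational}:\ o_p(f)\le k_p+i\nu_p\text{ for all }p\}.
$$
These spaces increase with $i$, $\mathcal V_0=\mathcal P_k$, and $D\mathcal V_i\subset\mathcal V_{i+1}$.

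Suppose that $i\ge1$ and $f\in\mathcal V_i\setminus\mathcal V_{i-1}$. At some $p$,
$$
k_p+(i-1)\nu_p<o_p(f)\le k_p+i\nu_p .
$$
There $\nu_p>0$ and $f$ has a pole, so $o_p(Df)=o_p(f)+\nu_p>k_p+i\nu_p$. Consequently
$$
\mathcal V_{i-1}=\{f\in\mathcal V_i:Df\in\mathcal V_i\}. \tag{4}
$$
Use (4) to define the spaces with negative indices. Then $\mathcal V_{-i}=\{f:f,Df,\dots,D^if\in\mathcal P_k\}$ for $i\ge0$.

On the union of these spaces, set $\operatorname{lev}(f)=\inf\{i:f\in\mathcal V_i\}$, allowing $-\infty$. Since (4) now holds for all integers,
$$
\operatorname{lev}(Df)=\operatorname{lev}(f)+1. \tag{5}
$$

**Step 2: The highest level cannot cancel.** Suppose that $Q_0\notin\mathcal G_{j+1}$, so that $\operatorname{lev}(Q_0)\ge1-j$. Define $b$ by
$$
-b=\max_s\{\operatorname{lev}(Q_s)-s\}.
$$
Every $Q_s$ has level at most zero, so $0\le b\le j-1$. For $i=b+1,\dots,2b+1$, the $i$th Taylor coefficient vanishes:
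$$
\sum_{s=0}^{i}\frac{D^{i-s}Q_s}{(i-s)!}=P_i .
$$
The right side and all terms with $s>b$ have level less than $i-b$. The same is therefore true of the sum of the remaining terms. Factoring out $D^{i-b}$ and using (5) gives
$$
\sum_{s=0}^{b}\frac{D^{b-s}Q_s}{(i-s)!}\in\mathcal V_{-1},\qquad i=b+1,\dots,2b+1 .
$$
The coefficient matrix is invertible. Indeed, $i!/(i-s)!$ is a monic polynomial of degree $s$ in $i$, so the matrix reduces to a Vandermonde matrix.

Hence $D^{b-s}Q_s\in\mathcal V_{-1}$ for every $s\le b$, which means that $\operatorname{lev}(Q_s)-s<-b$. This inequality also holds for $s>b$, contradicting the definition of $b$. ∎

The next lemma applies the standard column reduction for matrices of power series.

**Lemma 2.** *Suppose that $h$ is rational. There are curves $(P_i^t,Q_i^t)$, $1\le i\le2k+1$, that form a basis of $\mathcal P_k\times\mathcal P_k^\circ$ at $t=0$ and satisfy*
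$$
T_tQ_i^t-P_i^t=t^{e_i}\{U_i+O(t)\}.
$$
*Here the $e_i$ are nonnegative integers, and the $U_i$ are linearly independent rational functions with no poles in $(0,1)$. For $j\ge1$, if $e_i\ge2j$ then $Q_i^0\in\mathcal G_{j+1}$.*

*Proof.* A curve that is nonzero at $t=0$ has order at most $2\ell-1$. Otherwise Lemma 1 gives $Q_0=0$, and the zeroth coefficient gives $P_0=0$.

Start from any constant basis, and let $e_i$ and $U_i$ be its orders and leading coefficients. Suppose that $\sum_i\lambda_iU_i=0$ nontrivially. Among the indices with $\lambda_i\ne0$, choose $i_0$ with the largest order. Replace curve $i_0$ by
$$
\sum_{i:\lambda_i\ne0}\lambda_it^{e_{i_0}-e_i}(P_i^t,Q_i^t).
$$
The values at zero still form a basis, and the order of this curve increases. Since orders are bounded, the process ends with independent $U_i$. The last assertion is Lemma 1. ∎

### A.3 Stability of the score

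The following lemma shows that only an intercept shift can be absorbed by the surface to first order.

**Lemma 3.** *Let $\alpha\in\mathcal A$, $g\in\mathcal G\setminus\{0\}$, and $a\in\mathbb R^G$ with $a_1=0$. Let $U$ be rational without poles on each knot interval. Suppose that, for some vector $u$,*
$$
(u^\top r)\,(Dg)(W_\alpha)+U(W_\alpha)+a_Z=0\quad\text{a.e. on }\mathcal X_0. \tag{6}
$$
*Then $a=0$, $u=\lambda\iota$ for some scalar $\lambda$, and $\lambda Dg+U=0$ on every knot interval.*

*Proof.* Choose a knot interval $I$ on which $g$ is nonconstant, and write $\eta=\alpha^\top r$. By (C2), each cell $B\times\{s\}$ contains a nonempty open set on which $W_\alpha\in I$ and $g'(W_\alpha)\ne0$. There (6) expresses $u^\top r$ as a function of $\eta$. Both functions are affine in $V$, so $u^\top r=\lambda_s+\kappa\eta$ on that cell.

It follows that $\{\lambda_s+\kappa F^{-1}(w)\}h(w)$ equals a rational function $\varrho(w)$ on a subinterval. By analyticity, the equality holds on all of $(0,1)$. Suppose that $\kappa\ne0$. Since $F'/F$ is positive and nonincreasing,
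$$
\frac{|\varrho\{F(x)\}|}{F(x)}=|\lambda_s+\kappa x|\,\frac{F'(x)}{F(x)}\longrightarrow\infty\qquad(x\to-\infty).
$$
A rational function with this property is bounded away from zero near $w=0$. Thus $F'(x)\ge c/|x|$ for all sufficiently negative $x$, contradicting integrability. Hence $\kappa=0$.

By analyticity, $\lambda_sDg+U+a_{Z(s)}=0$ throughout $I$ for each $s$. If two of the $\lambda_s$ differed, $hg'$ would be a nonzero constant on $I$. Then $1/h$ would be a polynomial on $(0,1)$, so $F'$ would be bounded away from zero, which is impossible.

All $\lambda_s$ therefore equal some $\lambda$, and all $a_z$ equal $a_1=0$. The spanning condition on $r$ gives $u=\lambda\iota$. Finally, (C2) and analyticity extend the identity to every knot interval. ∎

Define $\|f\|_A=\sup_{J\in\mathcal J}|E_A(f\mathbb I_J)|$, and define $\|f\|_R$ likewise.

**Proposition 2.** *Let $j\ge1$, and let $\mathcal K\subset\mathcal G$ be a closed cone with $\mathcal K\cap\mathcal G_{j+1}=\{0\}$. There are $c,\delta_0>0$ such that*
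$$
\|f_\theta-f_{\tilde\theta}\|_A\ge c\,\|g\|\,|\alpha-\tilde\alpha|^{2j-1}
$$
*for every covariate law in (C2), all $g\in\mathcal K$, $\tilde g\in\mathcal G$ and $a,\tilde a\in\mathbb R^G$, and all $\alpha,\tilde\alpha\in\mathcal A$ with $|\alpha-\tilde\alpha|\le\delta_0$.*

*Proof.* **Step 1: Reduction to a limit.** Suppose the claim fails. By homogeneity there is a sequence of parameters and covariate laws, whose index we suppress, such that
$$
\|g\|=1,\qquad 0<\delta:=|\alpha-\tilde\alpha|\to0,\qquad \|\Delta\|_A=o(\delta^{2j-1}),
$$
where $\Delta=f_\theta-f_{\tilde\theta}$. Pass to a subsequence along which $\alpha\to\alpha_*$ and $g\to g_*\in\mathcal K\setminus\{0\}$. We may also assume that the densities on $\mathcal X_0$ converge weak-star in $L^\infty$ to some $p_*\ge1/M$. We will show that $g_*\in\mathcal G_{j+1}$, or reach another contradiction.

We use the following observation. Suppose that $N>0$, $\|\Delta\|_A=o(N)$, and $\Delta/N\to\Delta_*$ in $L^1(\mathcal X_0)$. Then $\int_J\Delta_*p_*=0$ for every $J\in\mathcal J$, so $\Delta_*=0$ almost everywhere.

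Write $W,\tilde W,W_*$ for the scores at $\alpha,\tilde\alpha,\alpha_*$. On $\mathcal X_0$ they stay in a compact subset of $(0,1)$. Absorbing a constant into $\tilde g$, we have
$$
\Delta=\bar a_Z+g(W)-\tilde g(\tilde W),\qquad \bar a_1=0,\quad \tilde g\in\mathbb R+\mathcal G .
$$
The normalized differences below are uniformly bounded, because the splines involved are uniformly Lipschitz. They converge wherever $W_*$ is not a knot, by the mean value theorem. Since $(\alpha_*)_V\ne0$, they converge in $L^1(\mathcal X_0)$.

**Step 2: The case $j=1$.** Put $N=|\bar a|+\|g-\tilde g\|+\delta$, so that $\|\Delta\|_A=o(N)$. Along a subsequence, $(\bar a,\,g-\tilde g,\,\alpha-\tilde\alpha)/N$ converges to a nonzero triple $(a_*,U,u_*)$, with $U\in\mathbb R+\mathcal G$. Then
$$
\Delta/N\to a_{*Z}+U(W_*)+(u_*^\top r)(Dg_*)(W_*).
$$
The limit vanishes, so Lemma 3 gives $a_*=0$, $u_*=\lambda\iota$ and $\lambda Dg_*=-U$ off the knots. The triple is nonzero, so $\lambda\ne0$.

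Off the knots, $g_*'$ agrees with the $C^{k-1}$ function $-U/(\lambda h)$. Hence $g_*^{(k)}$ has no jumps, and $g_*$ is a polynomial. The spline $U=-\lambda hg_*'$ is then analytic, so it lies in $\mathcal P_k$. Thus $g_*\in\mathcal G_2$, a contradiction.

If $h$ is not rational, then $\mathcal G_2=\{0\}$. The case $j=1$ with $\mathcal K=\mathcal G$ then implies the proposition for every $j$, on taking $\delta_0\le1$. We may therefore assume that $h$ is rational.

**Step 3: Separating intercept, slopes and knots.** Write $\alpha-\tilde\alpha=t\iota+u$, where $u$ has zero intercept coordinate. Also write
$$
g=Q+\sum_l\beta_l\zeta_l,\qquad \tilde g=P+\sum_l\tilde\beta_l\zeta_l,\qquad (P,Q)=\sum_ix_i(P_i^t,Q_i^t),
$$
using the curves of Lemma 2, which form a basis for small $t$. Then
$$
\Delta=\bar a_Z+\Big[\sum_ix_it^{e_i}\{U_i+O(t)\}+\sum_l(\beta_l-\tilde\beta_l)\zeta_l+\sum_l\beta_l(T_t\zeta_l-\zeta_l)\Big](\tilde W)+\big\{g(W)-(T_tg)(\tilde W)\big\}.
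$$
With the convention $0^0=1$, set
$$
N=|\bar a|+\sum_i|x_it^{e_i}|+|\beta-\tilde\beta|+|t\beta|+|u| .
$$
We claim that $N=o(\delta^{2j-1})$. Otherwise $\|\Delta\|_A=o(N)$ along a subsequence. Along a further subsequence, the five groups of coordinates in $N$, divided by $N$, converge to a nonzero vector $(a_*,y,y',y'',u_*)$. The limit of $\Delta/N$ is
$$
a_{*Z}+U(W_*)+(u_*^\top r)(Dg_*)(W_*),\qquad U=\sum_iy_iU_i+\sum_l(y_l'\zeta_l+y_l''D\zeta_l).
$$
This limit vanishes. Lemma 3 gives $a_*=0$ and $u_*=\lambda\iota$. The intercept coordinate of $u_*$ is zero, so $u_*=0$ and $U=0$.

On the first knot interval, independence of the $U_i$ gives $y=0$. Now take the knots in increasing order. Just to the right of $\xi_l$, division by $(w-\xi_l)^{k-1}$ gives
$$
y_l'(w-\xi_l)+ky_l''h(w)=0 .
$$
Since $h(\xi_l)>0$, both coefficients vanish. The whole limiting vector is zero. This contradiction proves the claim.

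**Step 4: Identifying the limiting surface.** The claim gives $|u|=o(\delta)$, so $|t|/\delta\to1$. It then gives $\beta\to0$, and $x_i\to0$ whenever $e_i\le2j-1$. In particular, $Q\to g_*$.

Also $T_tQ-P=O(N)\to0$ on compact subsets, so $P$ is bounded. The basis matrices have bounded inverses for small $t$, so all $x_i$ are bounded. Therefore
$$
g_*\in\operatorname{span}\{Q_i^0:e_i\ge2j\}\subset\mathcal G_{j+1},
$$
contradicting $g_*\in\mathcal K\setminus\{0\}$. ∎

### A.4 Proof of the upper bounds

For Theorem 1, take $j=\ell$ and $\mathcal K=\mathcal G$. For Theorem 2, let $\mathcal K$ be the cone generated by a closed ball around $g_0$ of radius less than $\operatorname{dist}(g_0,\mathcal G_{j+1})$. Both cones satisfy the hypothesis of Proposition 2. Fix a law in the model and a corresponding $\theta=(\alpha,g,a)$.

**Step 1: Empirical processes.** We use a standard fact. For a uniformly bounded class with $L^2$ bracketing numbers at most $(C/x)^C$ at radius $x\le1$, the supremum of the normalized empirical process has bounded expectation (van der Vaart and Wellner, 1996, Theorem 2.14.2). The bounded-differences inequality then gives sub-Gaussian tails.

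This applies to the four classes
$$
(\Gamma-f_{\tilde\theta})\mathbb I_J,\qquad (H-W_{\tilde\alpha})\mathbb I_J,\qquad I_zW_{\tilde\alpha}\Gamma,\qquad I_zW_{\tilde\alpha},
$$
indexed by $\tilde\theta\in\Theta$ and $J\in\mathcal J$. Indeed, the functions are Lipschitz in a bounded finite-dimensional parameter, with square-integrable constant $C|r|$. Boxes have polynomial bracketing numbers under a bounded density.

Let $\Lambda$ be one plus the sum of the four suprema. Then $\Pr(\Lambda>x)\le Ce^{-cx^2}$, uniformly over the model.

**Step 2: The fitted score.** For every $\tilde\theta\in\Theta$,
$$
\big|d_A(\tilde\theta)-\|f_\theta-f_{\tilde\theta}\|_A\big|\le\varepsilon\Lambda,\qquad
\big|d_R(\tilde\alpha)-\|W_\alpha-W_{\tilde\alpha}\|_R\big|\le m^{-1/2}\Lambda .
$$
Comparing the criterion at $\widehat\theta$ and $\theta$ gives
$$
\varepsilon^{-1}\|f_\theta-f_{\widehat\theta}\|_A+m^{1/2}\|W_\alpha-W_{\widehat\alpha}\|_R\le4\Lambda. \tag{7}
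$$

For every unit vector $u$, the function $u^\top r$ has supremum norm at least $c$ on $\mathcal X_0$ and is 1-Lipschitz in $V$. It therefore has constant sign and magnitude at least $c/2$ on some box of volume bounded below. Since $F'$ is bounded below on compact sets, $\|W_\alpha-W_{\widehat\alpha}\|_R\ge c|\widehat\alpha-\alpha|$. Thus
$$
|\widehat\alpha-\alpha|\le C\Lambda m^{-1/2},\qquad \Pr(|\widehat\alpha-\alpha|>\delta_0)\le Ce^{-cm}. \tag{8}
$$
On the event $|\widehat\alpha-\alpha|\le\delta_0$, Proposition 2, (7) and $\|g\|\le1$ give
$$
\|g\|\,|\widehat\alpha-\alpha|\le\big(\|g\|\,|\widehat\alpha-\alpha|^{2j-1}\big)^{1/(2j-1)}\le C\Lambda\,\varepsilon^{1/(2j-1)}. \tag{9}
$$

**Step 3: Aggregation.** By (C2), $E_A(I_zW_{\tilde\alpha})\ge c$ on $\mathcal A$. From (2),
$$
\Psi(\tilde\alpha,\gamma)-\psi(z)=\frac{E_A[I_z(W_{\tilde\alpha}-W_\alpha)\{\gamma-\psi(z)\}]}{E_A(I_zW_{\tilde\alpha})}.
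$$
We have $E_A|W_{\tilde\alpha}-W_\alpha|\le C|\tilde\alpha-\alpha|$ and $|\gamma-\psi(z)|\le16$. Also $|\psi(z)-a_z|\le\|g\|+C\rho$, so on $\{Z=z\}$,
$$
|\gamma-\psi(z)|\le|\gamma-f_\theta|+2\|g\|+C\rho .
$$
Hence
$$
|\Psi(\tilde\alpha,\gamma)-\psi(z)|\le C\min\big\{|\tilde\alpha-\alpha|,\ \|g\|\,|\tilde\alpha-\alpha|+\rho\big\}. \tag{10}
$$

The estimator is bounded, and the denominator of $\Psi$ is bounded below. Step 1 therefore gives $|\widehat\psi(z)-\Psi(\widehat\alpha,\gamma)|\le C\Lambda n^{-1/2}$. Combine this with (8)–(10), using $\rho\le C\varepsilon^{1/(2j-1)}$ and $E\Lambda^2\le C$. The exceptional event in (8) contributes at most $Ce^{-cm}$. We obtain
$$
E\{\widehat\psi(z)-\psi(z)\}^2\le C\{\operatorname{rate}_j(\rho)+e^{-cm}\}.
$$

**Step 4: Estimated nuisances.** Given the training sample, the doubly robust signal is bounded. Its conditional mean differs from $\gamma$ by
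$$
(\widehat\pi-\pi)\Big\{\frac{\widehat\mu_1-\mu_1}{\widehat\pi}+\frac{\widehat\mu_0-\mu_0}{1-\widehat\pi}\Big\}.
$$
Under (3), this difference has $L^1$ norm at most $Cn^{-1/2}$. The preceding proof applies after adding a constant to $\Lambda$. ∎

### A.5 Proof of the lower bounds

**Step 1: Two-point experiments.** Let $X$ be uniform on $\mathcal X_0$ in both populations. Given $\alpha$ and $|\gamma|\le2$, set $Y(0)=0$. Conditionally on $X$, draw independently $H\sim\mathrm{Bernoulli}(W_\alpha)$, $A\sim\mathrm{Bernoulli}(\pi)$, and $Y(1)\in\{-4,4\}$ with mean $\gamma$. Set $Y=Y(A)$.

Assumptions (A1)–(A3) hold. So does (A4), because $H$ is independent of $Y(1)$ given $X$, and independent of $X$ given $(W,Z)$.

The Kullback–Leibler divergence between two such experiments satisfies
$$
\mathrm{KL}\le C\Big(n\sup_{\mathcal X_0}|\gamma_0-\gamma_1|^2+m|\alpha_0-\alpha_1|^2\Big).
$$
If their targets are $\psi_0$ and $\psi_1$, every estimator has maximum mean squared error at least
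$$
(\psi_1-\psi_0)^2e^{-\mathrm{KL}}/16 \tag{11}
$$
(Tsybakov, 2009, Theorem 2.2). Taking a common $\alpha$, with $\gamma_0=0$ and $\gamma_1=n^{-1/2}$, gives the bound $c/n$. For Theorem 2, add $g_0(W_\alpha)$ to both functions. This completes that theorem when $j=1$.

**Step 2: Two nearly identical effects.** For Theorem 1, take $j=\ell$ and a polynomial $g_0\in\mathcal G_j$ with $0<\|g_0\|<1$. For Theorem 2 with $j\ge2$, the given $g_0$ is already a polynomial.

The classical diagonal Padé approximant of the exponential (Baker and Graves-Morris, 1996) has numerator
$$
\mathsf p(x)=\sum_{i=0}^{j-1}\frac{(2j-2-i)!\,(j-1)!}{(2j-2)!\,i!\,(j-1-i)!}\,x^i ,
$$
which satisfies $\mathsf p(0)=1$ and $e^x\mathsf p(-x)-\mathsf p(x)=O(x^{2j-1})$. Define
$$
P^t=\mathsf p(tD)g_0,\qquad Q^t=\mathsf p(-tD)g_0 .
$$
Both belong to $\mathcal P_k$, because $g_0\in\mathcal G_j$. Both equal $g_0+O(t)$, so they are admissible surfaces for small $t$ after any constant term is moved into $a$. Comparing Taylor coefficients gives
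$$
\sup_{\mathcal X_0}\big|Q^t(W_{\alpha+t\iota})-P^t(W_\alpha)\big|\le Ct^{2j-1}. \tag{12}
$$

**Step 3: Separation of the targets.** Let $\operatorname{Cov}_\alpha$ denote covariance under the density proportional to $I_zW_\alpha$ on $\mathcal X_0$. Put
$$
\omega(\alpha)=\operatorname{Cov}_\alpha\big\{g_0(W_\alpha),\,(F'/F)(\alpha^\top r)\big\}.
$$
This is an analytic function of the intercept on all of $\mathbb R$.

The function $F'/F$ is nonincreasing, analytic and nonconstant, so it is strictly decreasing. The polynomial $g_0$ is strictly monotone on some interval $(0,w_0)$. Since $\alpha^\top r$ is bounded and nondegenerate, $\omega\ne0$ for all sufficiently negative intercepts. Its zeros in the intercept are therefore isolated. Fix an interior point $\alpha$ of $\mathcal A$ with $\omega(\alpha)\ne0$.

With $\gamma_0=P^t(W_\alpha)$, differentiation of (2) gives
$$
\Psi(\alpha+t\iota,\gamma_0)-\Psi(\alpha,\gamma_0)=t\,\omega(\alpha)+O(t^2). \tag{13}
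$$

**Step 4: Choice of the shift.** Take $t=c_1\min\{m^{-1/2},\varepsilon^{1/(2j-1)}\}$, with $c_1$ a sufficiently small constant. We compare $(\alpha,\gamma_0)$ with $(\alpha+t\iota,\gamma_1)$.

If $\rho>n^{-1/2}$, take $\gamma_1=\gamma_0$. Since $\varepsilon<2\rho$, (12) shows that the second law belongs to $\mathcal M(\rho)$. The divergence is bounded, and (13) separates the targets by $ct$.

If $\rho\le n^{-1/2}$ and $j\ge2$, take $\gamma_1=Q^t(W_{\alpha+t\iota})$. Both laws belong to $\mathcal M(0)$, and (12) shows that the divergence is bounded. Replacing $\gamma_0$ by $\gamma_1$ changes the target by $O(t^3)$, so the separation is again at least $ct$.

In both cases, (11) gives risk at least $ct^2$. In the remaining case, $\rho\le n^{-1/2}$ and $j=1$, we have $\operatorname{rate}_1(\rho)\le5/n$, and Step 1 suffices. Together with the bound $c/n$, this proves the lower bound $c\operatorname{rate}_j(\rho)$.

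**Step 5: The sign ambiguity.** Under the symmetry conditions, $\gamma=W_\alpha=1-W_{-\alpha}$ is an exact linear surface for both $\alpha$ and $-\alpha$. With $\bar w=E_A(W_\alpha\mid Z=z)$, the two targets differ by
$$
\frac{\operatorname{Var}_A(W_\alpha\mid Z=z)}{\bar w(1-\bar w)}>0 .
$$
The divergence is at most $Cm$, so (11) gives $ce^{-Cm}$. This completes the proofs of Theorems 1 and 2. ∎

### A.6 Proof of Theorem 3

Since $\mathcal M(0)\subset\mathcal M_{\rm surf}\subset\mathcal M(8)$, Theorem 1 gives the upper bound and the lower bound $c/n$. It remains to prove the lower bound $c/m$.

Keep the uniform reference law. In the analysis population, let $V\sim N(0,I_d)$, independently of a uniform $Z$. Fix an interior point $\alpha$ of $\mathcal A$. Let $N_1$ be the coordinate of $V$ along $\alpha_V/|\alpha_V|$, and let $N_2$ be its coordinate along an orthogonal unit vector. Write $W_\alpha=w_Z(N_1)$ and $\bar w_z=E\,w_z(N_1)$, and set
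$$
K_z(x)=\int_{-\infty}^x\{w_z(y)-\bar w_z\}\varphi(y)\,dy .
$$
Then $|K_z(x)|\le\min\{\Phi(x),1-\Phi(x)\}\le2\varphi(x)$.

Let $\chi$ be a smooth, compactly supported probability density, and define
$$
\gamma(X)=c_0\,\frac{(\sin t\,\partial_x-\cos t\,\partial_y)\{K_Z(x)\chi(y)\}}{\varphi(x)\varphi(y)}\Bigg|_{(x,y)=(N_1,N_2)} .
$$
For a small fixed $c_0>0$, we have $|\gamma|\le1$ for every $t$. Integrating in $y$ gives
$$
E_A(\gamma\mid W_\alpha,Z)=c_0\sin t\,(W_\alpha-\bar w_Z).
$$

Let $\tilde\alpha$ be obtained by rotating $\alpha_V$ through the angle $t$ in this plane. Within each subgroup, its score is a strictly increasing function of $N_1\cos t+N_2\sin t$. The derivative defining $\gamma$ runs along the level lines of that variable, and $K_z(x)\chi(y)$ vanishes at infinity. Integrating along these lines gives
$$
E_A(\gamma\mid W_{\tilde\alpha},Z)=0 .
$$

Generate treatment, outcomes and membership as in Section A.5. For small $t$, both $(\alpha,\gamma)$ and $(\tilde\alpha,\gamma)$ belong to $\mathcal M_{\rm surf}$, and their analysis samples have the same law. Their targets are
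$$
\frac{c_0\sin t\,\operatorname{Var}\{w_z(N_1)\}}{\bar w_z}\qquad\text{and}\qquad0 .
$$
The divergence between the reference samples is at most $Cmt^2$. Taking $t=c_1m^{-1/2}$ in (11) gives the bound $c/m$. ∎
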